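# A Short Proof of the Disagreement Dividend

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonomi (2024) studies a two-period production game with positive externalities, in which effort is informative and co-workers change models by a likelihood ratio test. The main result concerns two players who champion different technologies. If the optimistic and skeptical views are equally falsifiable, and either the technologies are equally good or each player is right with probability one half, they produce on average at least as much as any like-minded pair. We derive this from the Neyman–Pearson inequality and a single deviation, without solving for an equilibrium. The same deviation covers assigned technologies and, with two tacit conditions made explicit, a single technology. One clause needs repair. With equally good technologies, a strictly increasing probability of persuasion does not guarantee a strict gain, but a positive derivative does.

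*JEL* Codes: C12, C72, D83.

**Keywords:** disagreement; teams; hypothesis testing; garbling; dominance.

## 1 Introduction

> *"Every experiment may be said to exist only in order to give the facts a chance of disproving the null hypothesis."*
>
> (R. A. Fisher, 1935)

An engineer who wants a colleague to abandon his favorite method has two options. She can show that her method works, or she can show that his does not. Either choice affects what she earns today, what evidence he sees, and how much evidence he requires. How much of this must we compute to know whether their quarrel raises output?

Very little, in the game of Bonomi (2024). Its central result, Proposition 4 there, says that a team divided over two technologies weakly outperforms every like-minded team. It assumes that effort is informative, that the rival views are equally falsifiable, and that the technologies are either equally good or equally likely to be the good one. We give a shorter proof.

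The colleague uses the most powerful test of a fixed size. We may therefore pretend that *the persuader chooses the test herself*, subject to that size. Suppose she moves to her own favorite technology and raises her effort, if necessary, to the level she would choose alone. Her current payoff rises. She can also garble the new output into the old one and apply the old test, so she loses no persuasive power. This one deviation settles technology and effort together. A second available test, which ignores the data, shows that changes of mind do no harm on average.

The original proof goes through a characterization of Blackwell's order by power functions and two monotonicity lemmas, one of them argued by cases. It then treats effort and technology separately, borrows an argument from a myopic benchmark, and computes total output using equal first-period efforts. We replace this chain with the deviation above. The complete proof is in Appendices A.2 and A.3 and uses no result of the original paper. It covers asymmetric and mixed equilibria, and it compares the teams player by player and period by period.

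We depart from the printed statements in two places.

- The original Propositions 3 and 4(i) claim a strict gain whenever the probability of persuasion is strictly increasing in effort. Read literally, this is false (Example 2). The original proof takes the hypothesis to give a positive derivative, and we prove the clause in that form.
- The original Proposition 2, on one technology, tacitly uses nonnegative expected output and an effort threshold below the upper bound. We state both conditions.

Every other assertion of the four propositions is proved as printed.

### 1.1 Literature Review

The model, the four propositions, and the reduction of a player's problem to expression (1) below are due to Bonomi (2024). Garbling one player's output while leaving the other's alone also appears there, in the proof of its Lemma 1. We know of no other proof of these results. A later paper, Bonomi (2025), obtains related conclusions in closed form in a different game, with heterogeneous priors, linear success probabilities, and quadratic costs.

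Our statistical tools are classical. Lemma 1 is the lemma of Neyman and Pearson (1933), with its usual corollary that power is at least size (Lehmann and Romano, 2005, Section 3.2). Composing a test with a garbling is the easy direction of the comparison of experiments (Blackwell, 1953). Our contribution is to apply it directly to the player's joint choice of technology and effort.

Disagreement as a motive for gathering evidence is studied by Che and Kartik (2009) and Van den Steen (2010). Kartik, Lee, and Suen (2021) give a Bayesian counterpart of the principle that information favors one's own view. Model change through testing appears in Ortoleva (2012). Bates et al. (2022) use the Neyman–Pearson lemma to describe an agent's best reply, and Zhao (2026) studies the persuasion of a tester with a fixed size.

Section 2 shows the deviation in an example, and Section 3 presents the game and the two lemmas. Sections 4 and 5 treat one and two technologies, with propositions numbered as in Bonomi (2024). Section 6 discusses the hypotheses and Section 7 concludes. Proofs are in the appendix.

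## 2 A Numerical Illustration

Ann and Bob can each work on technology $x$ or $y$. Effort $e\in[0,1]$ costs $e+5e^2$ and succeeds with probability $e$. A failure is worth $0$. A success is worth $2$ on a good technology and $1$ on a poor one. Each player also gains $\beta>0$ per unit of the other's output.

Ann thinks that $x$ is good and $y$ is poor, and Bob thinks the opposite. Each gives up a model only after an outcome that it rules out. If persuasion were impossible, Ann would put effort $1/10$ into $x$.

Should she instead put $1/20$ into $y$, hoping to expose it as poor? Suppose she keeps to $1/10$ on $x$, and imagine a clerk who edits her record. He erases a success with probability one half, and otherwise rewrites $2$ as $1$ and $1$ as $2$. If Ann is right, the edited record shows a $1$ with probability $1/20$. If Bob is right, it shows a $2$ with that probability. These are exactly the distributions produced by the plan on $y$.

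Whatever that plan could prove, the edited record proves too, and Bob sees the record before it is edited. Staying on $x$ is thus at least as persuasive, and it pays more. The general proof consists of finding the clerk.

## 3 The Game

### 3.1 Production and Views

In each of two periods, Ann ($A$) and Bob ($B$) simultaneously choose actions $(k,e)\in K\times[0,b]$, where $K=\{x\}$ or $K=\{x,y\}$. Action $(k,e)$ yields a real output with law $Q_k(e)$. Given the actions, outputs are independent across players and periods. Actions and outputs are public.

Player $i$'s stage payoff is $u(z^i,e^i)+v(z^{-i})$, where $z^i$ is her output. Both $u$ and $v$ are strictly increasing in output, and $u$ is decreasing in effort. All expectations below are taken to be finite.

There are two *views*, $H$ and $L$, each mapping efforts to output laws. A *model* assigns a view to each technology. Let $w_H(e)$ and $v_H(e)$ be the means of $u(\cdot,e)$ and $v$ under $H(e)$, and define $w_L$ and $v_L$ likewise.

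Write $F\succeq G$ for weak first-order stochastic dominance, and $F\succ G$ if also $F\ne G$. A strictly increasing function has a weakly larger mean under $F$ in the first case, and a strictly larger one in the second.

**Assumption 1.** $Q_k(e')\succ Q_k(e)$ whenever $e'>e$.

When a statement takes $Q$ to be one of the models, only the next assumption is imposed on it.

**Assumption 2.**

1. If $e'>e$, then $H(e')\succ H(e)$ and $L(e')\succeq L(e)$.
2. $H(0)\succeq L(0)$, and $H(e)\succ L(e)$ for $e>0$.
3. The functions $w_H,w_L$ are continuous, are differentiable on $(0,b)$, and have unique maximizers $e^H,e^L$, with $0\le e^L<e^H<b$.

A pair of laws $(F',G')$ can be *garbled* into $(F,G)$ if a single Markov kernel carries $F'$ to $F$ and $G'$ to $G$.

**Assumption 3.** For $e'\ne e$, the pair $(H(e'),L(e'))$ can be garbled into $(H(e),L(e))$ if and only if $e'>e$.

The next property is assumed only where stated.

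**Definition 1.** The views are *equally falsifiable* if, for every $e$, the pairs $(H(e),L(e))$ and $(L(e),H(e))$ can be garbled into each other.

### 3.2 Model Change and Equilibrium

The initial models $m^A,m^B$ are commonly known. If they coincide, they never change. Otherwise, fix the first-period actions $a=(a^A,a^B)$. Let $f^i$ be the density of $(z^A,z^B)$ under $m^i$, relative to a common dominating measure.

Bob adopts $m^A$ if $f^A>cf^B$, keeps $m^B$ if $f^A<cf^B$, and randomizes at ties. The threshold $c$ and the randomization are set so that, under his own model, he switches with probability exactly $\alpha\in[0,1]$. For $\alpha=0$, this means that he switches precisely when $f^A>0=f^B$. Outcomes impossible under both models cause no switch. Ann's rule is symmetric.

Let $\phi^A(a)$ be the probability under $m^A$ that Bob switches, and define $\phi^B(a)$ symmetrically.

**Assumption 4.** Each $\phi^i$ is continuous in the efforts, and is differentiable in $e^i$ where it is below $1$.

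A strategy gives an action for each period as a function of the current pair of models. In *equilibrium*, each second-period action maximizes the player's expected stage payoff under her current model. Each first-period action maximizes the expected sum of her two stage payoffs under her initial model. Here she takes as given the other's action, the tests, and second-period play.

Let $Y(m^A,m^B,Q)$ be expected equilibrium output, summed over players and periods. Our comparisons hold for every equilibrium of each team. In particular, they hold for the most productive equilibria, which Bonomi (2024) compares.

### 3.3 A Single Deviation

A *test* is a measurable function $\tau(z^A,z^B)$ with values in $[0,1]$. Its *size* is its mean under $m^B$, and its *power* is its mean under $m^A$.

**Lemma 1.** *At any first-period actions $a$, the largest power of a test of size $\alpha$ is $\phi^A(a)$. Consequently $\phi^A(a)\ge\alpha$. The last inequality is strict if $0<\alpha<1$ and the two models predict different output laws at $a$.*

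Call the team *opposed* if $(m^A,m^B)=(H,L)$ with one technology, or if $m^A=(H_x,L_y)$ and $m^B=(L_x,H_y)$ with two.

**Lemma 2.** *In an opposed team, let $(k,e)$ be a first-period action of Ann, and put $e'=\max\{e,e^H\}$. Suppose that $k=x$ or that the views are equally falsifiable. Then, whatever Bob's first-period action, Ann strictly prefers $(x,e')$ to $(k,e)$ unless the two coincide.*

With two technologies, the same holds for Bob with $x$ and $y$ exchanged.

## 4 One Technology: Optimist and Skeptic

Let $K=\{x\}$, and let $q(e)$ be the mean of $Q(e)$. In an opposed team, the optimist Ann starts with effort at least $e^H$ and the skeptic Bob with effort at most $e^L$. This has two consequences.

**Proposition 1.** *Let $e^L=0$. If $Q=H$, then*
$$2Y(H,L,Q)\ge Y(H,H,Q)+Y(L,L,Q).$$
*The inequality is strict if $0<\alpha<1$, or if $\phi^A$ is strictly increasing in $e^A$. If $Q=L$, either side can be strictly larger.*

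The next result uses $\Delta=v_H(e^H)-v_H(e^L)$, the value to Ann of converting Bob.

**Proposition 2.** *Suppose that $q(0)\ge0$ and that $q(\hat e)=4q(e^H)$ for some $\hat e<b$. If*
$$w_H'(e^A)+\Delta\,\frac{\partial\phi^A}{\partial e^A}(e^A,e^B)>0\quad\text{for all }e^A\in[e^H,\hat e],\ e^B\in[0,e^L],$$
*then $Y(H,L,Q)>Y(H,H,Q)$. Without this slope condition, the reverse inequality can hold.*

The slope condition is the original lower bound on $\Delta$, with its denominator cleared. Example 1 shows that $q(0)\ge0$ cannot simply be dropped.

## 5 Two Technologies: Rival Champions

Let $K=\{x,y\}$, $m^A=(H_x,L_y)$, and $m^B=(L_x,H_y)$. Some of the strict comparisons use the following condition.

**(D)** For at least one player $i$, $\partial\phi^i/\partial e^i>0$ at the actions $a^A=(x,e^H)$, $a^B=(y,e^H)$.

**Proposition 3.** *Let $Q_x=Q_y$. Suppose Ann is assigned to $x$ and Bob to $y$ in the first period, and both choose freely in the second. Their expected output is at least that of any like-minded team under any first-period assignment. Under (D), it is strictly larger.*

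The main result removes the assignment.

**Proposition 4.** *Let the views be equally falsifiable, and let $m$ be any model.*

*(i) If $Q_x=Q_y$, then*
$$Y(m^A,m^B,Q)\ge Y(m,m,Q).$$
*The inequality is strict under (D).*

*(ii) If $Q$ equals $m^A$ or $m^B$ with probability $1/2$ each, then*
$$\mathbb E\,Y(m^A,m^B,Q)\ge\mathbb E\,Y(m,m,Q).$$
*The inequality is strict if $0<\alpha<1$, or if $\phi^A$ is strictly increasing in $e^A$ when Ann uses $x$ and Bob uses $y$.*

All three comparisons rest on one benchmark: the expected output of effort $e^H$ on a technology chosen without information. No member of a like-minded team exceeds it in either period. No member of the opposed team falls below it in either period.

## 6 Strictness, Mixing, and Externalities

**Strictness.** A strictly increasing function can have a zero derivative at $e^H$. The gain from extra persuasion may then be of third order while its cost is of second order, as in Example 2. Strict monotonicity of $\phi^A$ in $e^A$ does suffice once externalities are strong enough. Scaling up $v$ scales up $\Delta$ in (1) and changes nothing else, so Ann eventually gains by leaving the profile in (D).

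**Mixing.** Lemma 2 is a statement of strict dominance, so it applies to almost every action drawn from an equilibrium mixed strategy. The output bounds then hold conditionally on the realized first-period actions, and hence on average. Under (D), some player must exceed $e^H$ with positive probability. In Proposition 2, Fatou's lemma preserves the positive right slope when we average over Bob's effort, since the difference quotients of $\phi^A$ are nonnegative.

**Externalities.** Suppose that $v$ is strictly decreasing and that *lower* effort is more informative. Then $\Delta<0$ in (1), and the garbling in Lemma 2 runs from $(k,e)$ to $(x,e')$. The deviation now weakly lowers $\phi^A$, so it again weakly raises $\Delta\phi^A$. Lemma 2 and the weak inequalities of Propositions 3 and 4 therefore survive. This proves the corresponding part of Claim 1 in Bonomi (2024), which is stated there without a formal proof.

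## 7 Conclusion

With informative effort and equally falsifiable views, a player can imitate any evidence she might have produced by working less or by using her rival's technology. Her rival's test does at least as well as the imitation. The weak form of the dividend follows from this observation and from comparison with a test that ignores the data. It needs no smoothness and no calculation of equilibrium effort.

## A Appendix

### A.1 Examples

Both examples use the objective (1) derived in A.2. Neither is needed to prove Propositions 3 and 4.

**Example 1 (One technology).** Take the views and payoffs of Section 2, with one technology, $\alpha=0$, and $Q=L$. Then $w_H(e)=e-5e^2$ and $w_L(e)=-5e^2$, so $e^H=1/10$ and $e^L=0$. Erasing successes gives the garblings of Assumption 3. None runs the other way, since $\phi^A=1-(1-e^A)(1-e^B)$ is strictly increasing in $e^A$ at $e^B=0$.

In the opposed team Bob chooses $0$. Since $\Delta=\beta/5$, Ann chooses $e^A=\min\{1,(5+\beta)/50\}$. A success makes her a skeptic, and Bob never switches. Hence
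$$Y(H,L,Q)=e^A+\tfrac1{10}(1-e^A),\qquad Y(H,H,Q)=0.4,\qquad Y(L,L,Q)=0.$$
The first quantity is $0.199$ for $\beta=1/2$ and $0.55$ for $\beta=20$. So it can lie below the like-minded average $0.2$, or above the optimists' output.

Now take $\beta=1/2$ and subtract $1/10$ from every output. Behavior and rankings are unchanged, but $q(e^H)=0$ and so $\hat e=e^H$. The slope condition of Proposition 2 reduces to $\Delta>0$ and holds, while the conclusion fails. Here $q(0)<0$.

**Example 2 (No strict gain).** Let $K=\{x,y\}$, $b=2$, $0<\alpha<1$, $u(z,e)=z-2e-e^2/2$, and $v(z)=z$. Put
$$d(e)=1+(e-1)^3,\qquad H(e)=N(3e,1),\qquad L(e)=N(3e-d(e),1),\qquad Q_x=Q_y=H.$$
The gap $d$ is strictly increasing with $d(0)=0$, and the mean $3e^2-e^3$ of $L$ is increasing on $[0,2]$. Also
$$w_H(e)=e-e^2/2,\qquad w_L(e)=-e\,(e^2-\tfrac52e+2),$$
so $e^H=1$ and $e^L=0$. Assumptions 1 and 2 hold.

For $e'>e$, we garble the pair at $e'$ into the pair at $e$ by multiplying output by $d(e)/d(e')$ and adding an independent normal variable of suitable mean and variance. The reverse is impossible, because garbling cannot increase total variation distance. This gives Assumption 3. Reflection about the midpoint of the two means gives equal falsifiability.

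With $\Phi$ the standard normal distribution function, the opposed team has
$$\phi^A=\phi^B=\Phi\Big(\Phi^{-1}(\alpha)+\sqrt{d(e^A)^2+d(e^B)^2}\Big).$$
This is *strictly increasing in each effort*. For other pairs of models, a term under the root drops out when the models agree on the technology used. Assumption 4 holds in every case.

Here $\Delta=d(1)=1$. Raising effort from $1$ to $1+t$, with $0<t\le1$, lowers $w_H$ by $t^2/2$. It raises $d$ by $t^3$, and therefore raises $\phi^i$ by at most $t^3/\sqrt{2\pi}<t^2/2$. Together with Lemma 2, this makes effort $1$ on one's favorite technology strictly dominant.

The opposed team thus has expected output $12$, with or without the assignment. So does a team that is optimistic about both technologies. The strict clauses of the original Propositions 3 and 4(i), read literally, both fail.

### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** Let $\tau^*$ be Bob's switching rule and $\tau$ any test of size $\alpha$. If $\alpha>0$, then
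$$(\tau^*-\tau)(f^A-cf^B)\ge0$$
everywhere. Both tests have size $\alpha$, so integrating shows that $\tau^*$ has at least the power of $\tau$. If $\alpha=0$, then $\tau=0$ almost everywhere on $\{f^B>0\}$, while $\tau^*=1$ on $\{f^A>0=f^B\}$, and the same conclusion follows.

Taking $\tau\equiv\alpha$ gives $\phi^A\ge\alpha$. If equality holds and $0<\alpha<1$, the displayed product vanishes almost everywhere. Since $\tau^*\in\{0,1\}$ away from ties, $f^A=cf^B$ almost everywhere. Both are densities, so the laws coincide. ∎

**Proof of Lemma 2.** In the second period, each player maximizes the expected utility from her own production. By Assumption 2, she puts $e^H$ into the technology she is optimistic about, or chooses $e^L$ if there is none.

Under $m^A$, Ann switches with probability $\alpha$ whatever is played. Her first-period action therefore affects her future payoff only through Bob's switch. Up to a term that she does not control, she maximizes
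$$w(k,e)+\Delta\,\phi^A\big((k,e),a^B\big),\tag{1}$$
where $w(x,\cdot)=w_H$ and $w(y,\cdot)=w_L$. The value of Bob's switch is $\Delta=v_H(e^H)-v_L(e^H)$ with two technologies and $\Delta=v_H(e^H)-v_H(e^L)$ with one. Both are positive. Now let $(k,e)\ne(x,e')$.

*The first term rises strictly.* We have $w_H(e')\ge w_H(e)\ge w(k,e)$. The first inequality is strict if $e<e^H$. Otherwise $k=y$ and $e>0$, and the second is strict.

*The second term does not fall.* Under the two models $(m^A,m^B)$, action $(x,e')$ gives Ann's output the laws $(H(e'),L(e'))$. Action $(k,e)$ gives $(H(e),L(e))$ if $k=x$, and $(L(e),H(e))$ if $k=y$. Since $e'\ge e$, some kernel $G$ carries the former pair to the latter. This follows from Assumption 3, composed with equal falsifiability when $k=y$.

Let $\tau$ be Bob's switching rule after $(k,e)$, and set
$$\tau'(z^A,z^B)=\int\tau(z,z^B)\,G(dz\mid z^A).$$
Outputs are independent, so under each model $\tau'$ has the same mean after $(x,e')$ as $\tau$ has after $(k,e)$. Thus $\tau'$ has size $\alpha$ and power $\phi^A((k,e),a^B)$. By Lemma 1, $\phi^A((x,e'),a^B)$ is at least this large. ∎

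### A.3 Proof of Propositions 3 and 4

When $Q_x=Q_y$, let $q(e)$ be the mean of $Q_x(e)$. In Proposition 4(ii), let it be the average of the means of $H(e)$ and $L(e)$. In both cases $q$ is strictly increasing, and it is the expected output of effort $e$ on a technology chosen independently of $Q$.

Like-minded players never change models. They therefore maximize their stage payoffs, choosing effort $e^H$ or $e^L$ and a technology that does not depend on $Q$. Each of their four outputs has expectation at most $q(e^H)$.

In the opposed team, Lemma 2 shows that Ann starts on $x$ and Bob on $y$, each with effort at least $e^H$. (Under the assignment, only its case $k=x$ and the mirror image for Bob are needed.) Each first-period output thus has expectation at least $q(e^H)$.

In the second period both exert $e^H$. If $Q_x=Q_y$, each output has expectation $q(e^H)$. In Proposition 4(ii), Bob uses the good technology with probability $\phi^A$ if $Q=m^A$, and with probability $1-\alpha$ if $Q=m^B$. By Lemma 1, his overall probability of using it is
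$$\tfrac12+\tfrac12(\phi^A-\alpha)\ge\tfrac12 .$$
His expected output is strictly increasing in this probability and equals $q(e^H)$ at $1/2$. The same applies to Ann. Adding the four bounds proves the weak inequalities.

For strictness, note that $w_H'(e^H)=0$. Under (D), some player's objective (1) has a positive derivative when both efforts equal $e^H$. So in equilibrium some effort exceeds $e^H$, and its bound is strict.

In Proposition 4(ii) it suffices that $\phi^A>\alpha$. If $0<\alpha<1$, this follows from Lemma 1, because $e^A>0$ implies $H(e^A)\ne L(e^A)$. If $\phi^A$ is strictly increasing in $e^A$, then $\phi^A(e^A,e^B)>\phi^A(0,e^B)\ge\alpha$. ∎

### A.4 Other Proofs

With one technology, the like-minded teams produce $4q(e^H)$ and $4q(e^L)$. In the opposed team, Lemma 2 gives $e^A\ge e^H$. Bob's counterpart of (1) is
$$w_L(e^B)+\big[v_L(e^L)-v_L(e^H)\big]\,\phi^B .$$
The bracket is nonpositive. The garbling step of Lemma 2, with the players exchanged, shows that $\phi^B$ is nondecreasing in $e^B$. Bob therefore strictly prefers $e^L$ to any higher effort, and $e^B\le e^L$.

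**Proof of Proposition 1.** Here $e^B=e^L=0$. If $Q=H$, the expected number of second-period optimists is $1-\alpha+\phi^A$. Hence
$$Y(H,L,Q)-2q(e^H)-2q(e^L)=\big[q(e^A)-q(e^H)\big]+(\phi^A-\alpha)\big[q(e^H)-q(e^L)\big]\ge0.$$
Either hypothesis for strictness gives $\phi^A>\alpha$, as at the end of A.3. Example 1 shows both signs for $Q=L$. ∎

**Proof of Proposition 2.** Given $e^B\le e^L$, the slope condition and $\hat e<b$ imply that no effort in $[e^H,\hat e]$ maximizes (1). Hence $e^A>\hat e$, and Ann's first-period output alone has expectation above $4q(e^H)$. The other three outputs have expectations at least $q(0)\ge0$. Example 1 with $\beta=1/2$ gives the reverse inequality. ∎
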